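# Minimax Regret of Combinatorial Semi-Bandits with Independent Arms and Unbounded Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits in which an action may trigger the same base arm any number of times. The batch size $K$ can then exceed the number of arms $m$, and can be infinite. We show that independence of the arms is enough to remove $K$ from the regret, with no smoothness or monotonicity condition on the reward. First, if repeated triggers give i.i.d. outcomes, the minimax regret over a large action set $\mathcal S$ is $\Theta(\sqrt{mT\log|\mathcal S|})$ after a short burn-in, for every $K\in[1,\infty]$. Second, for Bernoulli arms it is $\sqrt{mT}+m\log\min\{K,|\mathcal S|\}$, capped at $T$, up to logarithms of $mT$. Third, even if each arm is an arbitrary stochastic process, $\mathrm{poly}(m,1/\epsilon)\log|\mathcal S|$ rounds suffice to evaluate all actions within $\epsilon$. Without independence, the regret can be linear for exponentially many rounds.

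## 1 Introduction

In combinatorial bandits with probabilistically triggered arms (CMAB-T) [2], an action triggers a random set of base arms, whose outcomes determine the reward and the feedback. A central question is whether the learner must pay for the batch size $K$, the number of outcomes that a round can involve. Wang and Chen [3] pay a polynomial factor. Building on [4], Liu et al. [1] reduce this to logarithmic factors under a variance-modulated smoothness condition (TPVM). They also remove it from the leading term for independent arms without triggering, and leave open the combination of independence and triggering.

In all of these works an arm is triggered at most once per round, so $K\le m$. Many applications are different. A random walker returns to the same node, an epidemic reuses an edge, and a scheduler keeps extending the same job. Such a round has no a priori length, so even a $\log K$ factor makes a bound vacuous. Bounded smoothness also fails, because a long round can amplify an arbitrarily small change in an arm's distribution. We ask whether the batch size matters in this regime.

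**Our Contributions.**

1. For i.i.d. triggers with arbitrary outcomes, we prove that an infinite batch size has the same minimax regret as batch size one, up to a universal constant (Theorem 1).
2. For Bernoulli arms, we remove $\log|\mathcal S|$ from the leading term and determine the remaining cost of $K$ (Theorem 2).
3. We prove a bound free of $K$ under independence across arms alone, allowing arbitrary dependence among the outcomes of one arm (Theorem 3).

The exponents in Theorem 3 are large, and we do not claim that they are optimal. All results are statistical: like ESCB-type methods, our algorithms enumerate the actions.

*Table 1: Leading regret terms. The notation $\tilde O$ hides logarithms of $m$, $T$ and $1/\epsilon$ only.*

| Result | Triggers per arm | Assumptions | Computation | Regret |
|---|---|---|---|---|
| [3] | $\le1$ | monotone, $B_1$-smooth | oracle | $\tilde O(B_1\sqrt{mKT})$ |
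| [1] | $\le1$ | monotone, $B_v$-TPVM | oracle | $\tilde O(B_v\sqrt{mT})$ |
| [5, 6] | $\le1$ | independent, strongly monotone | oracle | $\tilde O(\sqrt{mT})$ |
| Theorem 1 | unbounded | independent, memoryless | enumeration | $\Theta(\sqrt{mT\log\lvert\mathcal S\rvert})$ |
| Theorem 2 | unbounded | independent, Bernoulli | enumeration | $\tilde\Theta(\sqrt{mT}+m\log\min\{K,\lvert\mathcal S\rvert\})$ |
| Theorem 3 | unbounded | independent | enumeration | $\tilde O(m^{7/6}T^{11/12}\log^{1/12}\lvert\mathcal S\rvert)$ |

**Related Work.** Zhuo and Nagarajan [5] and Hu and Ghuge [6] obtain near-optimal regret for monotone problems that probe each independent variable at most once. They use a Hellinger chain rule [17, 18], as we do for Theorem 2.

The closest earlier method is the trajectory synthesis of Wang, Du, Yang and Kakade [7]. It replays stored transitions (see also [8]) to evaluate a finite policy class in a tabular MDP, at a cost polynomial in the logarithm of the horizon. We take the replay idea from there. Bounds with no horizon dependence are known for tabular MDPs with additive rewards [9, 10, 11], and rely on structural properties of Markov chains. Quantiles of visit counts appear in [9], and the plan of collecting initial samples before refining is from [10].

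Our reweighting and exchangeability arguments adapt Clarkson's algorithm for linear programming [12], and the elimination scheme follows [13]. The lower bound for $K=1$ is essentially that of [14], and we include a short proof. Theorem 3 combines inverse censoring weights [15] with the idea of learning by compression [16].

## 2 Problem Settings

There are $m$ base arms and a known finite set $\mathcal S$ of at least two actions. In each round, arm $i$ holds a fresh sequence $X_i=(X_{i,1},X_{i,2},\dots)$ of outcomes in an arbitrary measurable space. Rounds are i.i.d., and the law of the sequences is unknown.

An *action* is a measurable rule that may use its own random coins. Given the outcomes seen so far in the round, it does one of two things:

- It triggers an arm, which reveals that arm's next outcome.
- It stops and pays a reward in $[0,1]$.

Every action stops almost surely, and the learner observes all revealed outcomes. Let $n_i$ be the number of triggers of arm $i$ in a round. The *batch size* $K\in[1,\infty]$ is the supremum of $\sum_i n_i$ over all actions and outcomes.

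Let $r(S)$ be the expected reward of $S$. Let $\Delta_S=\max_{S'}r(S')-r(S)$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $Reg(T)=\mathbb E\sum_{t\le T}\Delta_{S_t}$, with no approximation factor. We write $L=\ln(em|\mathcal S|)$.

The *minimax regret* for $(m,A,K,T)$ is the best worst-case regret, maximized over action sets with at most $A$ actions and batch size at most $K$.

**Condition 1 (Independent arms).** The sequences $X_1,\dots,X_m$ are independent.

**Condition 2 (Memoryless arms).** The entries of each $X_i$ are i.i.d.

**Condition 3 (Bernoulli arms).** The entries of each $X_i$ are i.i.d. Bernoulli with mean $\mu_i$.

**Remark 1 (Relation to CMAB-T).** In the language of [1], every pair $(i,k)$ would be a separate base arm. We require the triggering to be sequential and the reward to depend only on revealed outcomes. All five applications in [1] can be modeled this way.

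**Remark 2 (Condition 1 cannot be dropped).** Let $m\ge4$ be even. Each action reads one bit from each of $m/2$ arms and pays 1 if their parity is even. Let the $m$ bits be uniform subject to even parity on a hidden action $S^*$. Every other action sees uniform bits, so a random $S^*$ remains unplayed for $\lfloor|\mathcal S|/2\rfloor$ rounds with probability at least $1/2$. The regret is therefore $\Omega(\min\{T,\binom m{m/2}\})$.

## 3 Algorithm and Regret Analysis for Memoryless Arms

### 3.1 Weak Evaluators and Boosted Elimination

The usual analysis of optimism charges regret to doublings of the sample counters, of which there can be $m\log(KT)$. We measure progress instead by the fraction of actions that the data can simulate.

**Definition 1 (Weak evaluator).** A weak evaluator takes a distribution $q$ on $\mathcal A\subseteq\mathcal S$ and an accuracy $\epsilon\in(0,1]$, and plays a fixed number of actions from $\mathcal A$. For each $S\in\mathcal A$, it then abstains or reports a number. A report is *wrong* if it differs from $r(S)$ by more than $\epsilon$. We require:

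- (a) Every fixed $S$ receives a wrong report with probability at most $1/16$.
- (b) An independent draw $S\sim q$ receives an abstention with probability at most $1/16$.

**Algorithm 1: Boosted Elimination.** Start with $\mathcal A_1=\mathcal S$. In phase $j=1,2,\dots$, let $\epsilon_j=2^{-j}$ and $\delta_j=\min\{1,4^j/T\}$.

1. Give weight 1 to every action in $\mathcal A_j$.
2. Repeat $\lceil9\ln(2|\mathcal S|/\delta_j)\rceil$ times: call the weak evaluator with accuracy $\epsilon_j$ and $q$ proportional to the weights, then double the weight of every action on which it abstained.
3. Estimate each action by the median of its reports (0 if there are none). Let $\mathcal A_{j+1}$ contain the actions within $2\epsilon_j$ of the best estimate.

### 3.2 REPLAY Algorithm and Regret Analysis

A *$q$-round* is a round whose action is drawn afresh from $q$. Given caps $\tau_1,\dots,\tau_m$, a *capped run* of an action aborts with reward 0 as soon as it requests more than $\tau_i$ outcomes of some arm $i$.

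**Algorithm 2: REPLAY$(q,\epsilon)$.** Let $z=\lceil\ln(400m)\rceil$, $1/p=\lceil1200m/\epsilon\rceil$, $b=100m$ and $N=\lceil48/\epsilon^2\rceil$.

1. Play $2z/p$ $q$-rounds. Let $\tau_i$ be the $2z$-th largest observed value of $n_i$.
2. Play $16z/p$ further $q$-rounds. Then draw $S_1,\dots,S_b$ i.i.d. from $q$ and play each $4N$ times. Write the outcomes of arm $i$ from this step, in order, on tape $i$.
3. For each $S\in\mathcal A$, rewind the tapes and simulate $N$ consecutive capped runs on them. Abstain if a tape is shorter than its cap, if a tape runs out, or if more than $\epsilon N/2$ runs abort. Otherwise report the average reward.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(1) For every $K\in[1,\infty]$, Algorithm 1 with REPLAY satisfies both*

$$Reg(T)=O\big(\sqrt{mTL}+mL\log^2(em)\big),$$

$$Reg(T)=O\Big(m(L+\log T)\big(\Delta_{\min}^{-1}+\log^2(em)\big)\Big).$$

*(2) For $m\ge8$, $A\ge2m$ and $T\ge m\ln A$, the minimax regret with $K=1$ is at least $\frac1{32}\sqrt{mT\ln\lfloor A/m\rfloor}$.*

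*Hence, for $m\ge8$, $A\ge m^2$ and $T\ge m\ln A\,\ln^4m$, the minimax regret is $\Theta(\sqrt{mT\log A})$ uniformly over $K\in[1,\infty]$.*

**Remark 3 (Discussion of the bound).** All constants are universal. No moment of the round length is assumed finite, and the size of the outcome space plays no role.

*Proof ideas.* Different actions may consume an arm at rates that differ by arbitrarily large factors, but only the order of these rates matters. Among $b+1$ i.i.d. actions, at most $m$ are the strictly heaviest consumer of some arm. A fresh action is therefore dominated on every arm by one of $S_1,\dots,S_b$, except with probability $m/(b+1)$. The caps let us turn domination in expectation into domination of the actual counts. Appendices A and B give the proof.

### 3.3 Bernoulli Arms

The factor $\log|\mathcal S|$ is large for many combinatorial action sets. For Bernoulli arms it leaves the leading term.

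**Theorem 2.** *Under Conditions 1 and 3, there is an algorithm with*

$$Reg(T)=\tilde O\big(\sqrt{mT}+m\log\min\{K,|\mathcal S|\}\big).$$

*For $A,T\ge m\ge2$ and every $K$, the minimax regret is*

$$\tilde\Theta\big(\min\{T,\ \sqrt{mT}+m\log\min\{K,A\}\}\big).$$

*Proof ideas.* Finding caps that every action rarely exceeds has a cost proportional to $1/\epsilon$ rather than $1/\epsilon^2$, so it contributes only an additive term. Once we hold one cap's worth of samples of each arm, every counter can double only $O(\log T)$ more times. The lower bound hides a combination lock in the digits of each mean. See Appendix C.

## 4 Algorithm and Analysis for Arms with Memory

We now assume only Condition 1. Outcomes from different rounds can no longer be concatenated, so a simulation must use whole *records*. A record of arm $i$ is its revealed prefix $X_{i,1:n_i}$ in one $q$-round.

Long records form a biased sample, because the decision to continue depends on the outcomes. The bias is described by

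$$G_i(x,k)=\Pr[n_i\ge k\mid X_i=x].$$

By independence, $G_i(x,k)$ depends only on $x_{1:k-1}$. It also depends on the unknown laws of the other arms, whose records are biased in turn. Algorithm 3 breaks this circularity by listing candidates for $G_i$ and testing them.

A *candidate* is a $[0,1]$-valued function $F(x,k)$ that depends only on $x_{1:k-1}$, is nonincreasing in $k$, and equals 1 at $k=0$. For a parameter $p$, let

$$\tau_F(x)=\sup\{k:F(x,k)\ge p\},\qquad \psi(u)=\sqrt{p^2+(u-1)^2}.$$

For a record $x_{1:n}$ and candidates $F,F'$, put $W_k=\mathbb I\{n\ge k\}/F(x,k)$ and

$$\Phi(F,F')=\mathbb I\{n>\tau_F\}+\sum_{k=1}^{\tau_F}\psi'\!\Big(\frac{F'(x,k)}{F(x,k)}\Big)(W_k-W_{k-1}).$$

Terms with $k>n+1$ vanish, so $\Phi$ can be computed from the record.

**Algorithm 3: STITCH$(q,\epsilon)$.** Let $1/p=\lceil36000m/\epsilon\rceil$, $M=p^{-8}$, $b=mp^{-4}$ and $N=\lceil192/\epsilon^2\rceil$. Every record below comes from its own $q$-round.

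1. *List.* Draw $S_1,\dots,S_M$ i.i.d. from $q$, together with their coins. For every arm, collect $M$ groups of $b$ records. Each way of choosing one record from every group of every arm other than $i$ defines a candidate $F\in\mathcal F_i$. Its value $F(x,k)$ is the fraction of $l\in[M]$ for which $S_l$, run on $x$ and the records chosen from the $l$-th groups, requests $x_k$ without first reading past the end of a record.
2. *Select.* For each $i$, collect $\lceil18p^{-4}\ln(2b^{2mM})\rceil$ new records. Choose $F_i\in\mathcal F_i$ to minimize the maximum, over $F'\in\mathcal F_i$, of the empirical mean of $\Phi(F_i,F')$. Let $\tau_i=\tau_{F_i}$.
3. *Resample.* To produce a sample of arm $i$, collect $\lceil2p^{-1}\ln(1/p)\rceil$ records. Accept each record with $n\ge\tau_i(x)$ with probability $p/F_i(x,\tau_i(x))$. Return the first accepted record, cut at $\tau_i(x)$, or the empty record if none is accepted. Produce $N$ such samples of every arm.
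4. *Evaluate.* Run each $S\in\mathcal A$ on the $N$ resulting $m$-tuples, aborting with reward 0 if it reads past the end of a sample. Abstain if more than $\epsilon N/2$ runs abort. Otherwise report the average reward.

**Theorem 3.** *Assume only Condition 1, and let $K\in[1,\infty]$. With probability $1-\delta$, all actions can be evaluated within $\epsilon$ using $\tilde O(m^{14}\epsilon^{-12}\log(|\mathcal S|/\delta))$ rounds. Algorithm 1 with STITCH satisfies*

$$Reg(T)=\tilde O\big(m^{7/6}L^{1/12}T^{11/12}\big).$$

*Proof ideas.* A record can be viewed as an unbiased sequence cut at a hidden, independent level. The record with the deepest level in each group is both long and unbiased. We cannot identify these records, but we can list every possible choice, and the length of the list does not depend on $K$. The statistic $\Phi$ then telescopes along a record of any length. See Appendix D.

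## 5 Applications

Table 2 applies the theorems to three problems with repeated triggering. Rewards with range $|V|$ are rescaled.

*Table 2: Leading regret terms in applications.*

| Application | Base arms | Theorem | Regret |
|---|---|---|---|
| Influence with reinfection, $k$ seeds | $m=\lvert E\rvert+\lvert V\rvert$ | 2 | $\tilde O(\lvert V\rvert(\sqrt{mT}+mk))$ |
| Network exploration, $n$ layers, budget $B\ge2$ | $O(n\lvert V\rvert)$ | 1 | $\tilde O(n\lvert V\rvert^{3/2}\sqrt{T\log B})$ |
| MDP with $Z$ state–action pairs, policy class $\Pi$ | $Z+1$ | 1 | $O(\sqrt{ZT\log(Z\lvert\Pi\rvert)})$ |

In the first problem the graph is arbitrary. At each step, an infected node recovers with an unknown positive probability, and otherwise tries its out-edges again. The reward counts the nodes ever infected, and $K=\infty$.

In the second, an arm is the next step of a walker from a given node in a given layer. Further arms supply the starting nodes and node weights. The bound in [1] is $\tilde O(|V|\sqrt{nBT})$, so the dependence on the budget improves exponentially, at a polynomial cost in $n|V|$.

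In the third, policies may depend on the history, and the reward may be any known $[0,1]$-valued function of the trajectory. Lemmas 1 and 3 evaluate all policies with

$$O\big((Z/\epsilon^2+Z\log(eZ)/\epsilon)\log(|\Pi|/\delta)\big)$$

episodes, which removes the horizon from the evaluation bound of [7]. This does not subsume [9, 10, 11], which compete with all nonstationary policies.

Theorem 3 covers problems with no Markov model. One example is choosing among rules for scheduling $m$ independent jobs, each with an arbitrary random progress curve.

## 6 Conclusion and Future Direction

For finite action sets, independence across arms gives regret bounds free of the batch size. With memoryless arms, the minimax rate is the same as for a single trigger. Two questions remain open: whether $\sqrt T$ regret is possible for arms with memory, and which action sets admit oracle-efficient algorithms with these guarantees.

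# Appendix

Appendix A analyzes Algorithm 1. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Analysis of Boosted Elimination

### A.1 Useful Inequalities

Let $Z$ be a sum of independent variables in $[0,\tau]$, and let $z>0$. Markov's inequality and the bounds $\mathbb Ee^{\pm Z/\tau}\le\exp((e^{\pm1}-1)\mathbb EZ/\tau)$ give

$$\Pr[Z>2\mathbb EZ+\tau z]\le e^{-z},\qquad \Pr[Z<\tfrac12\mathbb EZ-\tau z]\le e^{-z}.\tag{1}$$

Let $\tilde r(S)$ be the expected reward of a capped run, and let $\alpha(S)$ be its abort probability. Then

$$\tilde r(S)\le r(S)\le\tilde r(S)+\alpha(S).\tag{2}$$

### A.2 From Weak Evaluation to Regret

**Lemma 1.** *After $s=\lceil9\ln(2|\mathcal S|/\delta)\rceil$ reweighted calls to a weak evaluator, with probability at least $1-\delta$ every active action has more than $s/2$ correct reports. In particular, every median is $\epsilon$-accurate.*

*Proof.* By property (b), each call multiplies the total weight by at most $17/16$ in conditional expectation. An action with at least $s/4$ abstentions has weight at least $2^{s/4}$. Such an action therefore exists with probability at most

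$$|\mathcal S|(17/16)^s2^{-s/4}\le|\mathcal S|e^{-s/9}\le\delta/2.$$

By property (a), the number $w$ of wrong reports on a fixed action satisfies $\mathbb E2^w\le(17/16)^s$. The same calculation shows that some action has $w\ge s/4$ with probability at most $\delta/2$. ∎

**Lemma 2.** *Let $\ell_j$ be the length of phase $j$. For every integer $J\ge0$,*

$$Reg(T)\le8\sum_{j\le J}(\epsilon_j\ell_j+2^j)+4\epsilon_JT.$$

*The last term can be dropped if $4\epsilon_J<\Delta_{\min}$.*

*Proof.* Call phase $j$ successful if all its estimates are $\epsilon_j$-accurate. If all phases before $j$ succeed, then $\mathcal A_j$ contains an optimal action, and all its gaps are at most $4\epsilon_{j-1}=8\epsilon_j$. Phase $j$ then costs at most $8\epsilon_j\ell_j$.

By Lemma 1, phase $j$ is the first to fail with probability at most $4^j/T$. All later actions lie in $\mathcal A_j$, so this event adds at most $8\epsilon_j4^j=8\cdot2^j$ to the expected regret. If the first $J$ phases succeed, all remaining gaps are at most $4\epsilon_J$. ∎

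## B Regret Analysis for Memoryless Arms (Proof of Theorem 1)

### B.1 The Replay Lemma

**Lemma 3.** *REPLAY is a weak evaluator that uses $O(m/\epsilon^2+m\log(em)/\epsilon)$ rounds.*

*Proof.* The number of rounds is $18z/p+4bN$, which has the stated order.

By Conditions 1 and 2, we may suppose that step 2 is served from infinite i.i.d. tapes, drawn independently of step 1 and of the learner's coins. The learner sees a prefix of each tape.

Define the *ideal replay* of $S$ as its $N$ capped runs on the infinite tapes. Each request reads an entry that this replay has not read before, so the runs are i.i.d. given step 1. Whenever the algorithm reports, its replay coincides with the ideal one.

Let $\hat r$ and $\hat\alpha$ be the average reward and abort frequency of the ideal replay. By Hoeffding's inequality, each is within $\epsilon/4$ of its mean except with probability $2e^{-6}<0.005$.

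**Property (a).** If both are this accurate and $\hat\alpha\le\epsilon/2$, then (2) gives $|\hat r-r(S)|\le\epsilon$. A wrong report thus has probability at most $0.01$.

**Property (b).** Draw $S\sim q$ independently. We exclude four kinds of bad events.

*Caps.* We claim that, except with probability $2me^{-z}$, every arm satisfies

$$\Pr\nolimits_q[n_i>\tau_i]\le3p,\qquad\Pr\nolimits_q[n_i\ge\tau_i]\ge p/4,\tag{3}$$

where the probabilities refer to a new $q$-round.

Let $a$ be the least integer with $\Pr_q[n_i>a]\le3p$. The number of rounds in step 1 with $n_i\ge a$ has mean at least $6z$. By (1), it is at least $2z$ except with probability $e^{-z}$, and then $\tau_i\ge a$.

Let $a'$ be the largest integer with $\Pr_q[n_i\ge a']\ge p/4$. The number of rounds with $n_i>a'$ has mean below $z/2$. By (1), it is below $2z$ except with probability $e^{-z}$, and then $\tau_i\le a'$. This proves (3).

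*Aborts.* Under (3), $\mathbb E_{S\sim q}\alpha(S)\le3mp$. Hence $\alpha(S)\le\epsilon/4$ except with probability $12mp/\epsilon\le0.01$. In that case $\hat\alpha\le\epsilon/2$ except with probability $0.005$.

*Domination.* Let $\nu_i(S)=\mathbb E_S\min\{n_i,\tau_i\}$. Given step 1, the actions $S,S_1,\dots,S_b$ are i.i.d. So $S$ is the unique maximizer of $\nu_i$ among them with probability at most $1/(b+1)$. Except with probability $0.01$, therefore,

$$\nu_i(S)\le\max_l\nu_i(S_l)\quad\text{for all }i.\tag{4}$$

*Supply and demand.* Given step 1 and $S$, the demand of the ideal replay on tape $i$ is a sum of $N$ independent variables in $[0,\tau_i]$, each with mean at most $\nu_i(S)$. By (1), except with probability $e^{-z}$, the demand is at most

$$2N\nu_i(S)+z\tau_i.$$

The observed length of tape $i$ is at least the sum of $\min\{n_i,\tau_i\}$ over the rounds of step 2. Given step 1 and $S_1,\dots,S_b$, these terms are independent. Under (3), their total mean is at least $4N\max_l\nu_i(S_l)+4z\tau_i$. By (1), except with probability $e^{-z}$, the length is at least

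$$2N\max_l\nu_i(S_l)+z\tau_i.$$

Under (4), this covers both the demand and the cap. Supply and demand are dependent, but we only take a union bound over them.

The total probability of abstention is at most $4me^{-z}+0.025\le0.035<1/16$. ∎

### B.2 Upper Bounds

Write $\lambda=\ln(em)\le L$. By Lemma 3,

$$\epsilon_j\ell_j=O\big(m(2^j+\lambda)(L+\ln(1/\delta_j))\big).$$

If $T\le mL$, the first bound is trivial. Otherwise choose $J$ with $2^J\le\sqrt{T/(mL)}<2^{J+1}$. Then $\ln(1/\delta_j)=O(L+J-j)$ for $j\le J$, and Lemma 2 gives

$$Reg(T)=O\big(mL2^J+mL\lambda J+m\lambda J^2+T2^{-J}\big).$$

Since $\lambda J\le\lambda^2+J^2$ and $J^2=O(2^J)$, this is $O(\sqrt{mTL}+mL\lambda^2)$.

For the second bound, take $J=\lceil\log_2(8/\Delta_{\min})\rceil$ and use $\ln(1/\delta_j)\le\ln T$. Lemma 2 gives $O(m(L+\log T)(2^J+\lambda J))$, and $\lambda J=O(\lambda^2+2^J)$. ∎

### B.3 Lower Bound

Let $B=\lfloor A/m\rfloor$ and $\epsilon^2=m\ln B/(64T)$. Outcomes lie in $\{0,1\}^B$. Action $(i,c)$ triggers arm $i$ once and pays coordinate $c$. Under $P_0$ all coordinates are independent fair bits. Under $P_{i,c}$, coordinate $c$ of arm $i$ has mean $1/2+\epsilon$ instead.

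Fix an algorithm. Under $P_0$, some arm $i$ is triggered at most $T/m$ times in expectation. Let $E$ be the event that it is triggered at most $n=\lfloor4T/m\rfloor\le T/2$ times. Then $P_0(E)\ge3/4$.

The event $E$ depends on arm $i$ only through its first $n$ observations. On these, the $\chi^2$-divergence of $\frac1B\sum_cP_{i,c}$ from $P_0$ is

$$\frac{(1+4\epsilon^2)^n-1}B\le\frac{B^{1/4}-1}B\le\frac14.$$

The total variation distance is thus at most $1/4$, so $P_{i,c}(E)\ge1/2$ for some $c$. The regret under this $P_{i,c}$ is at least $\epsilon T/4$. ∎

## C Regret Analysis for Bernoulli Arms (Proof of Theorem 2)

### C.1 Confidence Intervals

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $h(a,a')$ be this distance between Bernoulli laws. We use the following chain rule ([17]; [18, Lemma D.2]). For two laws of a finite sequence, with conditional laws $P_t,Q_t$ given the past,

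$$H^2(P,Q)\le7\,\mathbb E_P\sum_tH^2(P_t,Q_t).$$

For the laws $P_\mu,P_a$ of one capped run under mean vectors $\mu$ and $a$, it gives

$$H^2(P_\mu,P_a)\le7\sum_i\mathbb E_\mu[\min\{n_i,\tau_i\}]\,h^2(\mu_i,a_i).\tag{5}$$

Let $\beta=4\ln(12mT^3)$. From the mean $\hat\mu$ of $\tau$ samples of arm $i$, with $\tau$ fixed beforehand, form the interval

$$I=\{a:h^2(a,\hat\mu)\le\beta/(4\tau)\}.$$

Since $h^2$ is at most the KL divergence, Chernoff's bound gives $\mu_i\in I$ except with probability $1/(6mT^3)$. In that case,

$$h^2(\mu_i,a)\le\beta/\tau\quad\text{for all }a\in I.\tag{6}$$

For an arm without samples we use $\tau=1$ and $I=[0,1]$, which also satisfies (6).

### C.2 Upper Bound

We may assume $T\ge m$ and $\log_2\min\{K,|\mathcal S|\}\le T$, since otherwise the bound is trivial. Use the elimination rule of Algorithm 1 for $J=\lfloor\frac12\log_2(T/m)\rfloor$ phases, and then play any surviving action.

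In phase $j$, set $\epsilon=\epsilon_j/2$ and compute the estimates by covering and then refining. Covering produces caps $\tau_i\ge1$ and intervals $I_i$ satisfying (6), such that $\alpha(S)\le\epsilon$ for every active $S$.

**Covering when $|\mathcal S|\le K$.** Run REPLAY with $N=\lceil72/\epsilon\rceil$, and now call a report wrong if $\alpha(S)>\epsilon$. Multiplicative Chernoff bounds give:

- If $\alpha(S)>\epsilon$, then $\Pr[\hat\alpha\le\epsilon/2]\le e^{-9}$.
- If $\alpha(S)\le\epsilon/4$, then $\Pr[\hat\alpha>\epsilon/2]\le e^{-6}$.

So the proof of Lemma 3 still gives properties (a) and (b). Reweight as in Lemma 1 with $\delta=1/T$. Except with probability $1/T$, every action receives a correct report.

Let $\tau_i$ be the largest cap of arm $i$ among the calls in which every tape reached its cap. Build $I_i$ from the first $\tau_i$ entries of the corresponding tape, using the default above if there are none. Enlarging caps only decreases $\alpha$, so the requirement holds. The cost is $\tilde O(mL/\epsilon)$ rounds.

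**Covering when $K<|\mathcal S|$.** Let $C_i$ be one plus the number of outcomes of arm $i$ seen in this step. Let $\tau_i$ be the largest power of two not exceeding $\max\{1,C_i-1\}$, so that $\tau_i\le C_i\le2\tau_i$. Build $I_i$ from the first $\tau_i$ outcomes. While some active $S$ has abort probability above $\epsilon$ under some $a\in\prod_iI_i$, play $S$. On exit, the requirement holds if the intervals are correct.

Put $Y=\sum_i\min\{n_i,\tau_i\}/\tau_i$. An abort implies $Y\ge1$. While the intervals are correct, (5) and (6) give

$$\epsilon<P_a(\text{abort})\le2P_\mu(\text{abort})+2H^2(P_\mu,P_a)\le16\beta\,\mathbb EY.$$

Since $u\le\log_2(1+u)$ on $[0,1]$, we have $Y\le2\sum_i\log_2(1+n_i/C_i)$. Over all rounds this telescopes to at most $2m\log_2(1+KT)$. The expected number of rounds played with correct intervals is therefore $\tilde O(m\log(2K)/\epsilon)$.

**Refining.** Freeze the caps. In each further round, keep the first $\min\{n_i,\tau_i\}$ outcomes of arm $i$. The kept outcomes are i.i.d., because the decision to keep one precedes its observation.

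Let $C_i$ be $\tau_i$ plus the number of kept outcomes. Whenever that number reaches $2^s\tau_i$ for an integer $s\ge0$, rebuild $I_i$ from the first $2^s\tau_i$ of them. Correct intervals then satisfy $h^2(\mu_i,a)\le3\beta/C_i$ for all $a\in I_i$.

While the capped value of some active $S$ varies by more than $\epsilon$ over $\prod_iI_i$, play $S$. Some point of the box then differs from $\mu$ in capped value by more than $\epsilon/2$. Total variation is at most $H$, so (5) gives

$$\frac{\epsilon^2}4<21\beta\,\mathbb E\sum_i\frac{\min\{n_i,\tau_i\}}{C_i}.$$

Each $C_i$ stays in $[\tau_i,(T+1)\tau_i]$. The sums on the right therefore total at most $m\log_2(T+1)$ over all rounds, and the expected number of rounds played with correct intervals is $\tilde O(m/\epsilon^2)$.

On exit, report the capped values at any point of the box. By (2), they are accurate to $2\epsilon=\epsilon_j$.

**Total regret.** At most $6mT^2$ intervals need to be correct. Failures of intervals or of covering have total probability at most $(J+1)/T$. Before any failure, the gaps in phase $j$ are at most $8\epsilon_j$. Hence

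$$Reg(T)=\tilde O\Big(\sum_{j\le J}\big(m2^j+m\log\min\{K,|\mathcal S|\}\big)+T2^{-J}\Big),$$

which is the claimed bound. ∎

### C.3 Lower Bound

Ordinary $m$-armed Bernoulli bandits give $\Omega(\sqrt{mT})$ for $T\ge m$ [19]. For the other term, let $g=2500T^4$, and let $d\ge1$ be an integer with

$$md\le T,\qquad m2^d\le A,\qquad 2g^{2d+3}\le K.$$

We show that the minimax regret is at least $\frac12\lfloor md/8\rfloor$.

**The instance.** Set $\mu_i=\frac14+\sum_{k\le d+1}\theta_{i,k}g^{-k}$. The first $d$ digits of each arm are independent fair bits. The last digit is 1 for one uniformly random arm $i^*$, and 0 for the others.

Action $(i,a)$ has $a\in\{0,1\}^d$ and $a_{d+1}=1$. It performs tests $k=1,\dots,d+1$ and stops at the first failure. Test $k$ triggers arm $i$ exactly $g^{2k+1}$ times, and passes if the average is within $g^{-k}/2$ of $\frac14+\sum_{l\le k}a_lg^{-l}$. The reward is 1 if all tests pass, and 0 otherwise. The batch size is at most $2g^{2d+3}$.

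**An ideal game.** In the ideal game, test $k$ draws its samples from $\mu_i$ truncated after digit $k$, and passes exactly when $a_k=\theta_{i,k}$.

Truncation changes the law of one test's samples by KL divergence at most

$$\tfrac{16}3(2g^{-k-1})^2g^{2k+1}\le22/g.$$

On ideal samples, the two passing rules disagree with probability at most $2e^{-g/2}$. By Pinsker's inequality, each test can be coupled with failure probability at most $5/\sqrt g$. There are at most $T^2$ tests, so the two games agree with probability at least $0.9$. The same coupling shows that the best action has value at least $0.9$.

**Counting digits.** Let $T_0=\lfloor md/8\rfloor$, and consider the ideal game with every last digit equal to 0. Its feedback depends only on tested digits. The first test of any digit $k\le d$ therefore ends the round with probability $1/2$.

In $T_0$ rounds, at most $2T_0$ such digits are tested in expectation. So the expected number of arms whose last digit is tested is at most $2T_0/d\le m/4$. Planting $i^*$ changes nothing until its last digit is tested, which thus has probability at most $1/4$.

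In the real game, the learner consequently earns any reward in the first $T_0$ rounds with probability at most $0.35$. Its regret is at least $(0.9-0.35)T_0\ge T_0/2$.

Take the largest admissible $d$, and absorb $O(m)$ rounding terms into $\sqrt{mT}$. The minimax regret is

$$\Omega\Big(\sqrt{mT}+\min\Big\{T,\ m\log\frac Am,\ \frac{m\log K}{\log T}\Big\}\Big).$$

Since $m\log m=\tilde O(\sqrt{mT})$, this matches the upper bound. ∎

## D Analysis for Arms with Memory (Proof of Theorem 3)

Fix an arm $i$. Write $G=G_i$, and let $X$ be a fresh copy of $X_i$.

Every tuple of records used in step 1 consists of prefixes of independent genuine sequences. Since actions stop almost surely, $\tau_F(X)$ is almost surely finite for all $F\in\mathcal F_i$.

### D.1 The List Contains a Good Candidate

**Lemma 4.** *Let $\zeta=\min_{F\in\mathcal F_i}\mathbb E_X\sup_k|F(X,k)-G(X,k)|$. Then $\mathbb E\zeta\le3p^4$.*

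*Proof.* A record of arm $j$ can be generated as follows. Draw a copy $Y$ of $X_j$ and an independent uniform $U\in[0,1]$, and cut $Y$ at $\max\{k:G_j(Y,k)\ge U\}$.

In each group, choose the record with the smallest $U$, and let $F$ be the resulting candidate. The chosen sequences $Y$ have their original laws. They are independent of each other and of the chosen values $U$, which have mean $1/(b+1)$.

First run $S_1,\dots,S_M$ on $X$ and the *uncut* chosen sequences. Given $X$, the $M$ values of $n_i$ are i.i.d. with survival function $G(X,\cdot)$. The DKW inequality [20] bounds the probability of a uniform deviation above $t$ by $2e^{-2Mt^2}$. The expected uniform deviation is therefore at most $2/\sqrt M$.

Each of these runs is distributed as a $q$-round and is independent of the $U$'s. In a $q$-round, $\Pr[G_j(X_j,n_j)<u]\le u$ for every $u$. The run reads past the cut of arm $j$ exactly when $G_j(Y,n_j)<U$, which thus has probability at most $1/(b+1)$.

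Cutting therefore changes an expected fraction at most $m/b$ of the runs. Hence $\mathbb E\zeta\le2/\sqrt M+m/b=3p^4$. ∎

### D.2 Selection Finds a Usable Candidate

For a candidate $F$, put $\rho_k=G(X,k)/F(X,k)$ for $k\le\tau_F$, and define

$$\eta(F)=\Pr\nolimits_q[n_i>\tau_F]+\mathbb E_X|\rho_{\tau_F}-1|.$$

**Lemma 5.** $\mathbb E\,\eta(F_i)\le22p$.

*Proof.* Condition on step 1. Let $F^*$ attain $\zeta$, and put $d(X)=\sup_k|F^*(X,k)-G(X,k)|$.

Write $\phi_k=\psi'(F'(X,k)/F(X,k))$. Since $\mathbb E[W_k\mid X]=\rho_k$, the mean of $\Phi(F,F')$ is

$$\bar\Phi(F,F')=\Pr\nolimits_q[n_i>\tau_F]+\mathbb E_X\sum_{k=1}^{\tau_F}\phi_k(\rho_k-\rho_{k-1}).$$

We use two facts:

- The function $\psi$ is convex, $|\psi'|\le1$, and $\psi'$ is $(1/p)$-Lipschitz.
- On $k\le\tau_F$, both $G/F$ and $F'/F$ have total variation at most $2/p$. Each is a nonincreasing sequence in $[0,1]$ times a nondecreasing sequence in $[1,1/p]$.

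*Every bad candidate is exposed by $F^*$.* By convexity and $\rho_0=1$,

$$\sum_{k=1}^{\tau_F}\psi'(\rho_k)(\rho_k-\rho_{k-1})\ge\psi(\rho_{\tau_F})-\psi(1)\ge|\rho_{\tau_F}-1|-p.$$

For $F'=F^*$ we have $|\phi_k-\psi'(\rho_k)|\le d(X)/p^2$. Therefore

$$\bar\Phi(F,F^*)\ge\eta(F)-p-2\zeta/p^3.\tag{7}$$

*The candidate $F^*$ passes every test.* For $F=F^*$ we have $|\rho_k-1|\le d(X)/p$. For any $F'$, the sequence $\phi$ has total variation at most $2/p^2$. Summation by parts bounds the sum in $\bar\Phi$ by

$$\frac{d(X)}p\Big(1+\frac2{p^2}\Big)\le\frac{3d(X)}{p^3}.$$

Also, $\Pr_q[n_i>\tau_{F^*}]=\mathbb E_XG(X,\tau_{F^*}+1)\le p+\zeta$. So for every $F'$,

$$\bar\Phi(F^*,F')\le p+4\zeta/p^3.\tag{8}$$

*Sampling error.* The sequence $W$ rises to at most $1/p$ and then may drop to 0, so $|\Phi|\le3/p$. Let $\xi$ be the largest deviation of an empirical mean from $\bar\Phi$, over the at most $b^{2mM}$ pairs of candidates. Hoeffding's maximal inequality and the sample size in step 2 give $\mathbb E\xi\le p$.

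By the choice of $F_i$, together with (7) and (8),

$$\eta(F_i)\le2p+6\zeta/p^3+2\xi.$$

Taking expectations and applying Lemma 4 gives $22p$. ∎

### D.3 Completing the Proof

Condition on steps 1 and 2, and write $\eta_i=\eta(F_i)$. Given the underlying sequence, step 3 accepts a record with probability $p\rho$, where $\rho=\rho_{\tau_i}$.

Suppose $\eta_i\le1/2$. An accepted sequence has density $\rho/\mathbb E\rho$ with respect to the law of $X_i$. Its total variation distance from that law is at most

$$\tfrac12\big(\mathbb E|\rho-1|+|\mathbb E\rho-1|\big)\le\eta_i.$$

The acceptance probability is at least $p/2$, so all attempts fail with probability at most $p$. Each sample is thus within total variation $2\eta_i+p$ of $X_{i,1:\tau_i(X_i)}$. This bound holds trivially when $\eta_i>1/2$.

By Condition 1, each simulated run is within total variation $\gamma=\sum_i(2\eta_i+p)$ of a true run with caps $\tau_i(X_i)$. Lemma 5 gives $\mathbb E\gamma\le45mp$, so $\gamma\le\epsilon/8$ except with probability $0.01$.

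Let $r'(S)$ and $\alpha'(S)$ be the mean reward and abort probability of a simulated run. Inequality (2) also holds for these caps, and both of its outer terms are means of $[0,1]$-valued variables. Hence

$$r'(S)-\gamma\le r(S)\le r'(S)+\alpha'(S)+\gamma.$$

**Property (a).** The empirical versions of $r'(S)$ and $\alpha'(S)$ are both accurate to $\epsilon/8$ except with probability $4e^{-6}<0.01$. If they are, and $\gamma\le\epsilon/8$, then any report has error at most $\epsilon/2+3\epsilon/8$. A wrong report has probability at most $0.02$.

**Property (b).** We have $\mathbb E_{S\sim q}\alpha'(S)\le\sum_i\eta_i+\gamma\le2\gamma$. The unconditional expected abort frequency is therefore at most $90mp$. By Markov's inequality, abstention has probability at most $180mp/\epsilon\le0.005$.

So STITCH is a weak evaluator. It uses $O(m^2p^{-12}\log(1/p))=\tilde O(m^{14}\epsilon^{-12})$ rounds, and Lemma 1 gives the evaluation guarantee. Lemma 2 gives

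$$Reg(T)=\tilde O\big(m^{14}L\,\epsilon_J^{-11}+\epsilon_JT\big).$$

If $T\ge m^{14}L$, choose $\epsilon_J$ within a factor of two of $(m^{14}L/T)^{1/12}$. Otherwise the claimed regret bound is trivial. ∎
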